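# Conditional Belief on Epistemic Plausibility Models: An Exact Hennessy–Milner Theorem and a van Benthem–Rosen Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the language of knowledge and conditional belief on well-founded epistemic plausibility models, using a bisimulation with first-order clauses. We determine exactly which classes of plausibility orders guarantee that modal equivalence implies bisimilarity: antichains must be finite, and each state must have finitely many strictly more plausible alternatives. We then prove that the language is the bisimulation-invariant fragment of first-order logic. This holds over all models, and also under any combination of finiteness, uniformity and local connectedness.

## 1 Introduction

Two theorems explain the role of bisimulation in modal logic. The Hennessy–Milner theorem says that bisimilarity is modal equivalence on image-finite models. The theorem of van Benthem [3], proved for finite models by Rosen [10], says that every bisimulation-invariant first-order property is modally definable. Neither transfers directly to conditional belief, because the states inspected by this operator depend on a formula.

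Demey [5, Theorem 13] proved a Hennessy–Milner theorem for knowledge and conditional belief on image-finite plausibility models. His bisimulation quantifies over formulas. He also gave structural conditions that are sufficient for equivalence on uniform models, and on uniform, locally connected models [5, Theorems 24 and 28]. He left open both the choice of a satisfactory bisimulation and the relation with first-order logic.

Andersen, Bolander, van Ditmarsch and Jensen [1] obtained a formula-free bisimulation that matches equivalence on image-finite, uniform, locally connected models. They asked whether a largest such bisimulation exists without image-finiteness. Baltag and Cinà [2] treated general conditional operators by quantifying over pairs of subsets, and proved Hennessy–Milner theorems under finiteness or saturation hypotheses. On the first-order side, Dawar and Otto [4] characterized multi-agent epistemic logic without plausibility orders. The coalgebraic theorem of Schröder, Pattinson and Litak [11] concerns a predicate logic that accesses models through their modal operators, whereas our first-order formulas may mention the orders themselves.

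This paper uses a bisimulation whose clauses quantify only over states, and proves two main results about it.

- **An exact Hennessy–Milner theorem (Theorem 8).** Image-finiteness can be weakened to the requirement that, within each epistemic class, every plausibility order has finite antichains and finite sets of strict predecessors. Allowing even one further order type makes the theorem false. Both statements also hold for Demey's bisimulation.
- **A van Benthem–Rosen theorem (Theorem 11).** Knowledge and conditional belief express exactly the bisimulation-invariant first-order properties, over each of the eight classes obtained by requiring or omitting finiteness, uniformity and local connectedness. In the uniform classes, quantifier rank $q$ needs modal depth at most $2^q-1$. This bound is optimal when there are at least two agents.

Section 2 fixes the semantics. Section 3 proves the first result and answers the question from [1]. Section 4 proves the second result, and Section 5 shows that our bisimulations survive public announcement and radical upgrade.

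## 2 Epistemic plausibility models

We follow [5]. Fix a non-empty set $G$ of agents and a countably infinite set $Prop$ of letters.

**Definition 1.** A *model* $\mathbb M$ consists of a non-empty set $W$, equivalence relations $\sim_i$ on $W$ for $i\in G$, well-founded preorders $\le_{i,w}$ on $W$ for $i\in G$ and $w\in W$, and a valuation $V:Prop\to\wp(W)$. It is

- *uniform* if $w\sim_i v$ implies ${\le_{i,w}}={\le_{i,v}}$;
- *locally connected* if $w\sim_i v$ implies $w\le_{i,w}v$ or $v\le_{i,w}w$;
- *image-finite* if every $\sim_i$-class $[w]_i$ is finite.

A preorder is well-founded when its strict part is. Lower states are more plausible.

By an *order* we mean a non-empty set with a well-founded strict partial order $<$. The *predecessors* of $v$ are the points $u<v$. An *antichain* is a set in which no point is a predecessor of another, so tied states form an antichain. An order is *ranked* if it is the strict part of a total preorder. It then splits into a well-ordered sequence of *levels*.

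The *cell* $P_{i,w}$ is the set $[w]_i$, ordered by the strict part of $\le_{i,w}$.

**Definition 2.** The language $\mathcal L=\mathcal L(K,B^c)$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid B_i^\varphi\varphi .$$
The formula $K_i\varphi$ holds at $w$ if $\varphi$ holds throughout $[w]_i$. The formula $B_i^\alpha\varphi$ holds at $w$ if $\varphi$ holds at all states that are minimal among the $\alpha$-states of $P_{i,w}$.

We put $\hat K_i=\neg K_i\neg$. Modal depth counts nesting in both arguments of $B_i$. We write $\equiv$ for agreement on $\mathcal L$, and $\equiv_n$ for agreement on formulas of depth at most $n$.

We will repeatedly use the abbreviation
$$D_i(\alpha,\beta):=\neg B_i^{\alpha\vee\neg\beta}\neg\alpha .$$
It is a variant of the known translation between conditionals and relative likelihood; cf. Halpern [7].

**Fact 3.** $D_i(\alpha,\beta)$ holds at $w$ iff $P_{i,w}$ contains an $\alpha$-state all of whose predecessors satisfy $\beta$.

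*Proof.* By definition, the formula says that some $\alpha$-state has only $(\neg\alpha\wedge\beta)$-predecessors. This implies the stated condition. Conversely, if $v$ witnesses that condition, take a minimal $\alpha$-state among $v$ and its predecessors. □

## 3 Bisimulation for conditional belief

**Definition 4.** For orders $P,P'$ and a relation $Z$, write $P\,\overline Z\,P'$ if the following hold.

- **Zig.** For every $v\in P$ there is $v'\in P'$ such that $vZv'$, and for every $u'<v'$ there is $u<v$ with $uZu'$.
- **Zag.** For every $v'\in P'$ there is $v\in P$ such that $vZv'$, and for every $u<v$ there is $u'<v'$ with $uZu'$.

We call the point supplied by either clause a *match*. A relation $Z$ between two models is a *structural bisimulation* if, whenever $wZw'$, the two states agree on all letters and $P_{i,w}\,\overline Z\,P'_{i,w'}$ for all $i$.

The reversal of direction inside each clause is familiar from monotone neighbourhood bisimulation. Ding and Yang [6] use the same pattern for positive bundled modalities. It is available here because $D_i$ is monotone in both arguments.

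The operation $Z\mapsto\overline Z$ is monotone and commutes with converse. Moreover, $P\,\overline Z\,P'\,\overline Y\,P''$ implies $P\,\overline{Z;Y}\,P''$. Hence $\overline E$ is an equivalence relation whenever $E$ is, and structural bisimulations are closed under unions, converses and composition.

For finite models with finitely many agents and letters, the largest structural bisimulation is computable in polynomial time: start with all pairs that agree on the letters, and repeatedly delete pairs that violate a clause.

For comparison, a *$K$-bisimulation* in [5] is an ordinary bisimulation for the relations $\sim_i$. It is a *$\{K,B^c\}$-bisimulation* if, in addition, for all $wZw'$, $i\in G$ and $\alpha\in\mathcal L$, each minimal $\alpha$-state of either of $P_{i,w},P'_{i,w'}$ is related to a minimal $\alpha$-state of the other.

**Theorem 5.** For arbitrary models:

1. Every structural bisimulation preserves $\mathcal L$ and is a $\{K,B^c\}$-bisimulation.
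2. Two states are structurally bisimilar iff they agree on the extension of $\mathcal L$ by arbitrary conjunctions.

*Proof.* Zig and Zag include the clauses of a $K$-bisimulation. If $Z$ preserves $\alpha$, then a match of a minimal $\alpha$-state satisfies $\alpha$ and has no predecessor satisfying $\alpha$. Induction on formulas now gives part 1 and the forward direction of part 2.

For the converse, choose for each state $x$ an infinitary formula $\chi_x$ defining its class under infinitary equivalence in the two models. If $v\in P_{i,w}$, then $w$ satisfies
$$D_i\Big(\chi_v,\bigvee_{u<v}\chi_u\Big).\tag{1}$$
Any infinitarily equivalent $w'$ satisfies it too, and Fact 3 supplies a match for $v$. Zag is symmetric. □

**Fact 6.** With finitely many agents and letters, $\equiv_n$ has finitely many classes, each definable at depth at most $n$. Moreover, $w\equiv_{n+1}w'$ implies $P_{i,w}\,\overline{\equiv_n}\,P'_{i,w'}$.

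*Proof.* By induction on $n$, there are finitely many formulas of depth at most $n$ up to equivalence. For the last claim, use (1) with the formulas defining the $\equiv_n$-classes. □

We now determine when finitary formulas suffice in Theorem 5(2).

**Definition 7.** An order is *slim* if all its antichains are finite and each point has finitely many predecessors.

Finite orders are slim. So are $\omega$-sequences of finite levels, and the coordinatewise order on $\mathbb N^k$. Slimness does not imply modal saturation: in a cell of type $\omega$ with $p_n$ true just at $n$, the set $\{\neg p_n:n\in\omega\}$ is finitely satisfiable but is not realized.

**Theorem 8.** Let $\mathcal O$ be an isomorphism-closed class of orders. The following are equivalent.

1. Every member of $\mathcal O$ is slim.
2. Between any two models whose cells belong to $\mathcal O$, the relation $\equiv$ is a structural bisimulation.
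3. Equivalent states of such models are always $\{K,B^c\}$-bisimilar.
4. Equivalent states of such models are always $K$-bisimilar.

*Proof.* Theorem 5 and the definitions give $2\Rightarrow3\Rightarrow4$.

$1\Rightarrow2$. By symmetry it suffices to prove Zig. Let $w\equiv w'$ and $v\in P_{i,w}$. A match for an equivalent predecessor of $v$ is also a match for $v$. By well-foundedness, we may therefore assume that none of the predecessors $u_1,\dots,u_k$ of $v$ is equivalent to $v$. Choose a formula $\chi$ that is true at $v$ and false at all $u_j$.

For a finite set $\Phi$ of formulas containing $\chi$, let $A_\Phi$ consist of the points $v'\in P'_{i,w'}$ such that

- $v'$ agrees with $v$ on $\Phi$, and
- every predecessor of $v'$ agrees on $\Phi$ with some $u_j$.

Let $\tau_x$ be the conjunction recording the truth values of the members of $\Phi$ at $x$. Then $D_i(\tau_v,\bigvee_j\tau_{u_j})$ holds at $w$, and hence at $w'$. So $A_\Phi\ne\emptyset$. Its members satisfy $\chi$ and their predecessors do not. Thus $A_\Phi$ is an antichain, and is finite.

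Since $A_{\Phi\cup\Psi}\subseteq A_\Phi\cap A_\Psi$, these non-empty finite sets have a common member $v'$. Clearly $v'\equiv v$. If some $u'<v'$ were equivalent to no $u_j$, one finite $\Phi$ would distinguish it from all of them, contradicting $v'\in A_\Phi$. So $v'$ is a match.

$4\Rightarrow1$. Suppose that $P\in\mathcal O$ is not slim. We can choose distinct points $v,u_0,u_1,\dots$ so that one of the following holds.

(a) Every $u_n$ is below $v$.

(b) The chosen points form an antichain, either all or none of them are minimal in $P$, and some minimal point $z$ is not chosen.

To obtain (b) from an infinite antichain, pass to an infinite subset whose members are all minimal or all non-minimal, and leave one member out.

Define $\mathbb M$ and $\mathbb M'$ on $P$ by making every $\sim_i$ universal and every $\le_{i,w}$ the reflexive closure of $<$. In $\mathbb M$, let $p$ hold exactly at the chosen points, let $p_n$ hold exactly at $u_n$, and make all other letters false. The only change in $\mathbb M'$ is that $p_0$ also holds at $v$. No state of $\mathbb M'$ satisfies the same letters as $v$ does in $\mathbb M$. Hence there is no non-empty $K$-bisimulation between the models.

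Fix a finite set $Q$ of letters and choose $n\ge1$ with $p_n\notin Q$. Let $Z$ be agreement on $Q$ between $\mathbb M$ and $\mathbb M'$. It contains $(v,u_n)$, $(u_0,v)$, all $(x,x)$ with $x\ne v$, and all pairs of unchosen points. We check Zig.

- In case (a), match $v$ with $u_n$, whose predecessors are also predecessors of $v$. Match every other $x$ with itself. If the predecessor to be answered is $v$, use $u_0<v<x$.
- In case (b), match unchosen points with $z$, each $u_k$ with itself, and $v$ with $u_n$. All predecessors of chosen points are unchosen, and if $u_n$ has a predecessor then so does $v$.

Zag follows by exchanging the roles of $u_0$ and $u_n$. By Theorem 5 applied to the letters in $Q$, the two copies of $u_0$ agree on all formulas over $Q$. As $Q$ was arbitrary, they are equivalent, so 4 fails. □

For ranked orders, Definition 4 has a simple description.

**Fact 9.** Let $E$ be an equivalence relation on a set containing the ranked orders $P,P'$. Then $P\,\overline E\,P'$ iff they meet the same $E$-classes and, for any such classes $c,d$, the class $c$ first appears at a lower level than $d$ in $P$ iff it does so in $P'$.

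*Proof.* The class $c$ first appears below $d$ iff every point of $d$ has a predecessor in $c$. Matching preserves the existence of a point of $d$ with no such predecessor, which gives the forward direction. Conversely, match each point with a lowest point of its class in the other order. □

This answers the question in [1, footnote 2]. Consider a uniform, locally connected model, whose cells are necessarily ranked. Let $R$ be a relation on it with equivalence closure $E$. For $u\sim_i v$, put $u\le_i^R v$ if the $E$-class of $u$ first appears in $P_{i,v}$ no later than that of $v$. In [1], a non-empty $R$ is called an *autobisimulation* if it is an ordinary bisimulation for the relations $\le_i^R$ and their converses.

**Corollary 10.** Every uniform, locally connected model, image-finite or not, has a largest autobisimulation, namely structural bisimilarity.

*Proof.* Structural bisimilarity is an equivalence relation, and Fact 9 shows that it is an autobisimulation.

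Conversely, let $R$ be an autobisimulation. Its equivalence closure $E$ is an ordinary bisimulation for the same relations. Suppose $wEw'$. Every $v\sim_iw$ is $\le_i^R$-comparable with $w$, so there is $v'\sim_iw'$ with $vEv'$. If also $u\le_i^Rv$, there is $u'\le_i^Rv'$ with $uEu'$. By symmetry and Fact 9, $E$ is a structural bisimulation. □

## 4 First-order definability

The first-order language of models has equality, a unary predicate for each letter, the binary relations $\sim_i$, and the ternary relations $y\le_{i,x}z$. Definition 2 translates $\mathcal L$ into this language.

**Theorem 11.** Let $\mathcal C$ be the class of models defined by any subset of the conditions *finite*, *uniform* and *locally connected*. A first-order formula $\xi(x)$ is invariant under structural bisimulations between members of $\mathcal C$ iff it is equivalent over $\mathcal C$ to a formula of $\mathcal L$.

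If $\xi$ has quantifier rank $q$, modal depth $6\cdot4^q$ suffices. If $\mathcal C$ requires uniformity, depth $2^q-1$ suffices, and this bound is optimal when $|G|\ge2$.

The implication from right to left is Theorem 5. For the other, well-foundedness prevents the usual compactness argument, even when infinite models are allowed. We follow the strategy of Rosen and Otto [10, 8]: replace two states that agree up to a large modal depth by bisimilar states on which $\xi$ must agree. The new difficulty is that $\xi$ can inspect the orders. We must make them look alike while preserving the full bisimulation type of every state.

Fix an invariant $\xi$ of rank $q$, and put $r=2^q-1$. We make two simplifications.

First, we assume that there are finitely many agents and letters. Indeed, letters not occurring in $\xi$ can be made false, and agents not occurring in it can be given identity relations. This preserves $\xi$ and membership in $\mathcal C$, and makes the corresponding bisimulation clauses trivial.

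Second, we regard $\le_{i,w}$ as a preorder on $[w]_i$ only. Deleting the comparisons between distinct states that are not both in $[w]_i$ yields a bisimilar member of $\mathcal C$. The remaining reflexive pairs outside $[w]_i$ can be dropped if we replace $y\le_{i,x}z$ in $\xi$ by $y=z\vee y\le_{i,x}z$. With this convention, $\mathcal C$ is closed under finite disjoint unions and non-empty induced substructures.

### 4.1 Parametrizing the orders

A map $f:S\to P$ between orders is a *reduction* if its graph satisfies $S\,\overline f\,P$. Explicitly:

- **(R1)** If $u<f(s)$, then $u=f(t)$ for some $t<s$.
- **(R2)** Every $v\in P$ equals $f(s)$ for some $s$ such that $f(t)<v$ for all $t<s$.

For preorders, these conditions refer to the strict part. We will represent all cells as reductions of a single preorder, with similar cells represented by pointwise similar maps.

**Lemma 12.** Let $F_0\supseteq\dots\supseteq F_{N-1}$ be equivalence relations on a set $X$. For the non-empty sets $I\subseteq X$ there are maps $\rho_I:X\to I$, fixing $I$ pointwise, with the following property. If $I$ and $I'$ meet the same $F_n$-classes, then $\rho_I(x)\,F_n\,\rho_{I'}(x)$ for all $x$.

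*Proof.* Let $F_N$ be equality, and well-order the classes of each $F_n$. Given $I$ and $x$, start with $c_{-1}=X$. For $n=0,\dots,N$, choose $c_n$ among the $F_n$-classes inside $c_{n-1}$ that meet $I$: take the class of $x$ if it is among them, and otherwise the first. Let $\rho_I(x)$ be the member of $c_N$.

If $x\in I$, the result is $x$. The choices $c_0,\dots,c_n$ depend only on $x$ and on which $F_n$-classes meet $I$. □

**Lemma 13.** Let $E_0\supseteq\dots\supseteq E_{N-1}$ be equivalence relations on $W$, each with finitely many classes. There are a well-founded preorder $S$ and reductions $f_P:S\to P$, one for each order $P$ on a subset of $W$, such that for all $n<N$,
$$P\,\overline{E_n}\,P'\quad\Longrightarrow\quad f_P(s)\,E_n\,f_{P'}(s)\ \text{ for all }s\in S.\tag{2}$$
If $W$ is finite, so is $S$. If only ranked orders $P$ are considered, $S$ can in addition be taken total.

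*Proof.* **Ranked orders.** Let $E_N$ be equality. Call a level of $P$ *$n$-new* if it meets an $E_n$-class that no lower level meets. The first level is $n$-new for every $n$. An $n$-new level is $j$-new for all $j\ge n$, and every level is $N$-new.

For a level $H$, let $H^n$ be the last $n$-new level at or below $H$. This exists because there are finitely many $n$-new levels when $n<N$, while $H^N=H$. Let $H^{-1}$ be the first level. The *address* of $H$, and of each of its points, is $(a_0,\dots,a_N)$, where $a_n$ is the order type of the set of $n$-new levels in the interval $[H^{n-1},H^n)$.

Addresses lie in the lexicographically well-ordered set $\Lambda$ of $(N+1)$-tuples of ordinals below $|W|^+$. This set is finite if $W$ is. The first level has address $(0,\dots,0)$. We need two further properties.

(i) *Addresses increase strictly with the level.* If $H<K$, take the least $n$ with $H^n\ne K^n$. The earlier coordinates agree. The set defining $a_n$ for $H$ is a proper initial segment of the one for $K$, since the latter contains $H^n$.

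(ii) *If $P\,\overline{E_n}\,P'$, each $E_n$-class that they meet first appears at the same address in both.* By Fact 9, the successive $n$-new levels of $P$ and $P'$ introduce the same sets of $E_n$-classes. This finite sequence of sets determines which of these levels are $j$-new for $j\le n$. It therefore determines their coordinates $a_0,\dots,a_n$. Their remaining coordinates are zero.

Let $I_P(\lambda)$ be the non-empty set of points of $P$ with address at most $\lambda$. Take $S_0=\Lambda\times W$, totally preordered by the first coordinate. Using Lemma 12 for the relations $E_n$, put
$$f^0_P(\lambda,x)=\rho_{I_P(\lambda)}(x).$$
If $P\,\overline{E_n}\,P'$, then $I_P(\lambda)$ and $I_{P'}(\lambda)$ meet the same $E_n$-classes by (ii). This gives (2).

Write $a(u)$ for the address of $u$, so that $f^0_P(a(u),u)=u$. If $u<f^0_P(\lambda,x)$, then $a(u)<\lambda$ by (i), which proves (R1). Every predecessor of $(a(v),v)$ maps to a point of address less than $a(v)$, which proves (R2).

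**Arbitrary orders.** Let $Y$ be the set of well-orders on non-empty subsets of $W$. Let $\mathrm{Ext}(P)\subseteq Y$ consist of those that have the same domain as $P$ and extend its order.

Any finite chain of downward closed subsets of $P$ consists of initial segments of some member of $\mathrm{Ext}(P)$. To see this, add $P$ to the chain. Then sort the points by the first set containing them, next by their well-founded rank, and finally by an arbitrary well-order.

We claim that if $P\,\overline{E_n}\,P'$, then $\mathrm{Ext}(P)$ and $\mathrm{Ext}(P')$ meet the same $\overline{E_n}$-classes. Let $L\in\mathrm{Ext}(P)$, and list the $E_n$-classes it meets as $c_1,\dots,c_k$, in order of first appearance. Let $U_j$ consist of the points of $P'$ that lie, together with all their predecessors, in $c_1\cup\dots\cup c_j$. These sets form a downward closed chain with $U_k=P'$.

Take the $L$-first point of $c_j$. Its predecessors in $P$ lie in $c_1\cup\dots\cup c_{j-1}$, so its match in $P'$ lies in $U_j\cap c_j$. Hence, if $L'\in\mathrm{Ext}(P')$ has all the $U_j$ as initial segments, its classes also first appear in the order $c_1,\dots,c_k$. Fact 9 gives $L\,\overline{E_n}\,L'$, and the claim follows by symmetry.

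Now apply Lemma 12 to $Y$ and the relations $\overline{E_n}$. Let $S=Y\times S_0$ be a disjoint union of mutually incomparable copies of $S_0$, and put
$$f_P(y,s)=f^0_L(s),\qquad\text{where }L=\rho_{\mathrm{Ext}(P)}(y).$$
The claim and the ranked case give (2). Condition (R1) holds because $L$ extends $P$. For (R2), given $v$, choose $L\in\mathrm{Ext}(P)$ in which the predecessors of $v$ are exactly its predecessors in $P$. Then use (R2) for $f^0_L$ in the copy indexed by $y=L$. □

### 4.2 Rebuilding one epistemic class

Write $A,a\simeq_q B,b$ if Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game with $a,b$ already pebbled. This implies agreement on formulas of rank $q$. We allow infinite relational signatures.

Distances are taken in the Gaifman graph. An *$r$-ball* is the induced substructure on the points within distance $r$ of a distinguished centre. In our structures, adjacency is always witnessed by a binary relation. Write $kA$ for the disjoint union of $k$ copies of $A$.

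The next lemma is a standard locality argument in the style of Hanf. The strategy is essentially that of Otto [8].

**Lemma 14.** Suppose that $A$ and $B$ realize the same isomorphism types of $r$-balls, and that the $r$-balls about $a$ and $b$ are isomorphic. Then $(q+1)A,a\simeq_q(q+1)B,b$.

*Proof.* Duplicator divides the pebbled pairs into groups, each contained in a fixed isomorphism between two $r$-balls. With $k$ rounds left, she maintains on both sides that

- each pebble is within distance $2^q-2^k$ of the centre of its group's ball;
- pebbles of different groups are at distance greater than $2^k$.

Initially there is one group, centred at $a,b$. If Spoiler plays within distance $2^{k-1}$ of a pebble, she answers by that group's isomorphism. The connecting path stays within distance $2^q-2^{k-1}\le r$ of the centre, so it is preserved. Both new pebbles are therefore more than $2^{k-1}$ away from all other groups. Otherwise, she starts a new group by choosing a point with an isomorphic ball in an unused copy.

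At the end, different groups are disjoint and non-adjacent, so the pebbles define a partial isomorphism. □

**Definition 15.** An *$i$-block over a state $v$* of $\mathbb M$ consists of a set $X$ with a root $o$, well-founded preorders $\le_x$ on $X$ for $x\in X$, and a map $h:X\to[v]_i$. We require that $h(o)=v$ and that $h:(X,<_x)\to P_{i,h(x)}$ is a reduction for every $x$.

We regard a block as a single $\sim_i$-class. Its *$n$-colouring* marks each $x$ by a unary predicate for the $\equiv_n$-class of $h(x)$.

Put $d=1$ if $\mathcal C$ requires uniformity, and $d=6\cdot2^q$ otherwise.

**Lemma 16.** For every $\mathbb M\in\mathcal C$, agent $i$ and $n\ge0$, there are $i$-blocks $X^n_{i,v}$ over the states $v$ of $\mathbb M$ such that

1. each block satisfies the conditions defining $\mathcal C$;
2. if $v\equiv_{n+d}v'$, the rooted, $n$-coloured blocks over $v$ and $v'$ are $\simeq_q$-equivalent.

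*Proof.* Apply Lemma 13 with $N=n+d$ and $E_j={\equiv_j}$. If $\mathcal C$ requires both uniformity and local connectedness, use the version for ranked orders.

Write $u\cdot s=f_{P_{i,u}}(s)$, and extend this action to finite words $\sigma$ over $S$. Repeated use of Fact 6 and (2) gives
$$u\equiv_{n+k}u',\quad|\sigma|\le k\le d\quad\Longrightarrow\quad u\cdot\sigma\equiv_nu'\cdot\sigma.\tag{3}$$
Reductions are surjective. Consequently, a reduction $S\to P$ remains one if we add tied points strictly above all of $S$ and map them anywhere into $P$.

**The uniform case.** Add a root $o$ strictly above $S$, and use the resulting preorder at every point. Put $h(o)=v$ and $h(s)=v\cdot s$. This is a block because all states in $[v]_i$ have the same $i$-cell. It is uniform, finite if $W$ is finite, and locally connected if $S$ is total. By (3), $v\equiv_{n+1}v'$ makes the two coloured blocks isomorphic.

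**The remaining cases.** Now each point needs its own copy of $S$ inside the block. To keep the block finite when $W$ is finite, we must eventually reuse points. The analogous problem for the global modality is solved in [9] by locally acyclic covers. Here we use a direct construction.

Put $m=2^{q+1}$, so that $d=3m$. Let $J=(W\times S^{2m})\cup\{*\}$ and $C=[v]_i$. Define $A_C$ to consist of the points
$$(u,j,\sigma)\ \text{ with }|\sigma|<m,\qquad\qquad(u,\sigma)\ \text{ with }m\le|\sigma|<2m,$$
where $u\in C$, $j\in J$, and $\sigma$ is a word over $S$. The *phase* of such a point is $|\sigma|$, and its image under $h$ is $u\cdot\sigma$.

For $s\in S$, let $g_s$ append $s$ to the word, with two exceptions:
$$
\begin{aligned}
g_s(u,j,\sigma)&=(u,\sigma s)&&\text{if }|\sigma|=m-1,\\
g_s(u,\sigma)&=\big(u\cdot\sigma s,\ (u,\sigma s),\ \varepsilon\big)&&\text{if }|\sigma|=2m-1.
\end{aligned}
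$$
Here $\varepsilon$ is the empty word. Each $g_s$ increases the phase by one modulo $2m$, and $h(g_sx)=h(x)\cdot s$. For fixed $x$, the points $g_sx$ are distinct from one another and from $x$. We view $A_C$ as a relational structure with the graphs of the $g_s$ and the $n$-colouring. Its root is $(v,*,\varepsilon)$.

Suppose that $v\equiv_{n+3m}v'$, and put $C'=[v']_i$. Then $C$ and $C'$ meet the same $\equiv_{n+3m-1}$-classes. Consider two ways of cutting $A_C$ and $A_{C'}$.

- *Delete the edges entering phase $0$.* The structure falls into pieces indexed by the first coordinate $u$. These all have the same shape. By (3), the colouring of a piece depends only on the $\equiv_{n+2m-1}$-class of $u$.
- *Delete the edges entering phase $m$.* The structure falls into complete $S$-branching trees. There is one of height $2m-1$ at each $(u,\sigma)$ with $|\sigma|=m$. There is one of height $m-1$ at each $(u,j,\varepsilon)$ without an incoming edge. The second kind occurs for every $u$, by taking $j=*$, and its coloured isomorphism type is independent of $j$. By (3), the types of all these trees for a given $u$ depend only on its $\equiv_{n+3m-1}$-class.

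Thus, under either cut, the two structures have the same types of pieces, up to isomorphisms that preserve phases.

The phases in an $r$-ball lie in an interval of $2r+1<m$ consecutive residues, determined by the phase of its centre. This interval omits $0$ or $m$, and the corresponding cut leaves the ball unchanged. It follows that $A_C$ and $A_{C'}$ realize the same $r$-balls. The balls about their roots are isomorphic by the second cut and (3). Hence Lemma 14 applies.

Let the block have domain $(q+1)A_C$, with its root in the first copy. Define $\le_x$ by ordering the points $g_sx$ as $S$ is ordered, and placing all other points, tied, strictly above them. Since $h(g_sx)=f_{P_{i,h(x)}}(s)$, the map $h$ is a reduction to $P_{i,h(x)}$. The block is locally connected, since $x$ is at the top of $\le_x$. It is finite if $W$ is.

Finally, whether $y\le_xz$ holds is determined by which equations $y=g_sx$ and $z=g_tx$ hold. Duplicator's strategy from Lemma 14 therefore also wins on the coloured blocks. □

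### 4.3 Combining the agents

*Proof of Theorem 11.* **Locality.** Let $\mathbb N\in\mathcal C$, and let $\mathbb N_0$ be the $r$-ball about a state $w$. Apply Lemma 14 with $A=B=\mathbb N\sqcup\mathbb N_0$ and with the two copies of $w$ as distinguished points. Adding disjoint components preserves bisimilarity, so invariance gives
$$\mathbb N\models\xi(w)\iff\mathbb N_0\models\xi(w).\tag{4}$$

**Trees of blocks.** Fix $\mathbb M\in\mathcal C$. For $H\subseteq G$, we define rooted models $T_k^H(v)$ with maps $h$ to $W$.

- $T_0^H(v)$ is a single point, mapped to $v$.
- To form $T_{k+1}^H(v)$, take a root mapped to $v$. For each $i\in H$, attach a copy of $X^{kd}_{i,v}$ by its root. At each other point $x$ of this copy, attach a copy of $T_k^{G\setminus\{i\}}(h(x))$ by its root.

Each point lies in at most one $i$-block. The $\sim_i$-classes are the $i$-blocks, with their preorders, together with singletons for the remaining points. The valuation is pulled back along $h$.

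We claim that, as rooted structures,
$$v\equiv_{kd}v'\quad\Longrightarrow\quad T_k^H(v)\simeq_qT_k^H(v').\tag{5}$$
The case $k=0$ is immediate. For $k+1$, Duplicator answers the root by the root. Any other move lies in the tree attached at some point $x$ of an initial block. She plays $x$ in the game of Lemma 16 for that block, unless it has already been played. The reply $x'$ is not the root, and $h(x)\equiv_{kd}h(x')$. She then answers the actual move using the inductive strategy for the trees at $x$ and $x'$.

Each auxiliary game lasts at most $q$ rounds and respects roots. Every tuple in a relation lies within one initial block, within one attached tree, or at the root alone. So the combined strategy wins, proving (5).

**Completing the trees.** Let $T=T_r^G(v)$, with root $o$. We next show that
$$\mathbb M\models\xi(v)\iff T\models\xi(o).\tag{6}$$
For each pair $(y,i)$ such that $y\in T$ lies in no $i$-block, add a fresh copy of $\mathbb M$, and extend $h$ to it by the canonical map. Insert $y$ into the $\sim_i$-class of the copy of $h(y)$. On this enlarged class, put
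$$a\le_{i,x}b\iff h(a)\le_{i,h(x)}h(b).$$
Call the result $\widehat T$. Each of its epistemic classes is a block, a copy of a class of $\mathbb M$, or such a copy with one point duplicated. Hence $h$ is a reduction on every cell, and its graph is a structural bisimulation.

All three kinds of class are uniform or locally connected whenever $\mathcal C$ requires it, and $\widehat T$ is finite if $\mathbb M$ is. So $\widehat T\in\mathcal C$. The points $y$ used above are at distance exactly $r$ from $o$. Thus the $r$-ball about $o$ in $\widehat T$ is $T$. Invariance and (4) now give (6).

**The defining formula.** Take two pointed members of $\mathcal C$ that agree up to depth $rd$, and let $\mathbb M$ be their disjoint union. By (5) and (6), they agree on $\xi$. By Fact 6, $\xi$ is therefore equivalent over $\mathcal C$ to a finite disjunction of formulas defining $\equiv_{rd}$-classes. We have $rd=2^q-1$ in the uniform cases, and $rd\le6\cdot4^q$ in the others.

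**Optimality.** Let $q\ge1$, let $a\ne b$ be agents, and consider $\hat K_a\hat K_b\hat K_a\cdots p$ with $2^q-1$ operators. By repeated halving, the existence of a path from $x$ to $y$ with a prescribed sequence of $2^k$ agent labels is expressible with quantifier rank $k$. Quantifying successively over the endpoints of segments of lengths $2^{q-1},\dots,2,1$ expresses our formula with rank $q$.

Now take a path with $2^q-1$ edges, labelled alternately $a$ and $b$, and tie all states in each epistemic class. This frame is finite, uniform and locally connected. Make $p$ true either at the last state only, or nowhere. Our formula distinguishes the two resulting models at the first state, and no formula of smaller depth does. □

## 5 Dynamics and structural bisimulation

The public announcement $\mathbb M!\varphi$ restricts $\mathbb M$ to its $\varphi$-states. The radical upgrade $\mathbb M\Uparrow\varphi$ places all $\varphi$-states strictly below all other states, and keeps the comparisons within each of the two parts.

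For uniform, locally connected models, Demey [5, Theorem 29] shows that his bisimulation for knowledge and safe belief guarantees modal equivalence after these changes. For $\mathcal L$, the structural bisimulation itself survives, on arbitrary models.

**Theorem 17.** Let $Z$ be a structural bisimulation between $\mathbb M$ and $\mathbb M'$, and let $\varphi\in\mathcal L$.

1. If both models contain $\varphi$-states, the restriction of $Z$ to these states is a structural bisimulation between $\mathbb M!\varphi$ and $\mathbb M'!\varphi$.
2. $Z$ is a structural bisimulation between $\mathbb M\Uparrow\varphi$ and $\mathbb M'\Uparrow\varphi$.

*Proof.* By Theorem 5, $Z$ preserves $\varphi$. In both parts, we keep the original match $v'$ of $v$.

For part 1, if $v$ survives then so does $v'$. The original answer to a surviving predecessor of $v'$ survives as well.

For part 2, let $u'$ be below $v'$ after the upgrade. If they originally agreed on $\varphi$, then $u'$ was already below $v'$, and its original answer still works. Otherwise, $u'$ satisfied $\varphi$ and $v'$ did not. The original Zag clause gives some $u$ in the cell with $uZu'$. Then $u$ satisfied $\varphi$ and $v$ did not, so $u$ is now below $v$.

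Zag is symmetric in both parts. □

## 6 Conclusion

Both basic bisimulation theorems of modal logic hold for knowledge and conditional belief, with one first-order notion of bisimulation. Slimness is the weakest condition on the order types of individual cells that guarantees the Hennessy–Milner property. The language also expresses every invariant first-order property, over all models and under any combination of finiteness, uniformity and local connectedness.

Our characterization does not cover the extension of the language by safe belief. It also leaves a quantitative question: in the classes that do not require uniformity, with at least two agents, the optimal modal depth for quantifier rank $q$ lies between $2^q-1$ and $6\cdot4^q$, and we have not determined it.
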